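# The Convergence Rate of the $(\mu/\mu_I,\lambda)$-CSA-ES for Large Populations on the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\mu/\mu_I,\lambda)$-ES with cumulative step-size adaptation (CSA) is analyzed on the $N$-dimensional sphere for $\mu\gg\sqrt N$. Omeradzic and Beyer predicted its steady state from approximate mean value equations. Here, a theorem is proved for the stochastic algorithm itself. It covers every initial state, every cumulation constant $c$, and every damping $D\ge1/c$. If $N$ or $D$ is large, the ES converges linearly almost surely, and its rate is the root of one explicit equation, up to a relative error that vanishes uniformly in the remaining parameters. The result corrects the earlier prediction for all three standard CSA variants. For $D=\sqrt N$ and $\mu=\lambda/2$, the limiting rate is about 20% higher than predicted. For $D=N$, it is twice as high. For the CMA-ES default at fixed $N$, it is of order $\mu^{-1/2}$ instead of $\mu^{-3/2}$.

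## 1 Introduction

Evolution Strategies (ES) are run with large populations on noisy and multimodal functions. Their speed then depends strongly on the rule that controls the mutation strength $\sigma$, most often the CSA [HO01, Han23]. The aim of this paper is to determine this speed on the sphere $f(y)=R^2$, where $R=|y|$, $y\in\mathbb R^N$, and $N\ge2$.

In each generation, the ES draws independent $z_1,\dots,z_\lambda\sim\mathcal N(0,I)$ and ranks them by $f(y+\sigma z_l)$. With primes marking the next generation, the update is
$$
w=\frac1{\sqrt\mu}\sum_{m=1}^\mu z_{m;\lambda},\qquad y'=y+\frac{\sigma w}{\sqrt\mu},\qquad s'=\alpha s+\beta w,\qquad \sigma'=\sigma e^{-\eta(s')}. \tag{1}
$$
Here $\alpha=1-c$, $\beta=\sqrt{c(2-c)}$, and $\eta(s)=(1-|s|/E_\chi)/D$, with the exact expectation $E_\chi=\mathrm E|\mathcal N(0,I)|$. The standard parameter sets are

- **(A)** $c=1/\sqrt N$ and $D=\sqrt N$;
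- **(B)** $c=1/N$ and $D=N$;
- **(C)** $c=\frac{\mu+2}{N+\mu+5}$ and $cD=1+c+2\max\big(0,\sqrt{\tfrac{\mu-1}{N+1}}-1\big)$.

The closest earlier work is [OB24a], which builds on [Arn02] and is applied to population control in [OB24b]. Let $\vartheta=\mu/\lambda$ and $c_\vartheta=e^{-\Phi^{-1}(\vartheta)^2/2}/(\sqrt{2\pi}\,\vartheta)$. In [OB24a], the steady-state value of $\sigma^*=\sigma N/R$ is written as $\gamma\sigma^*_{\varphi_0}$ with $\sigma^*_{\varphi_0}=(8N)^{1/4}(c_\vartheta\mu)^{1/2}$. The main result there is the prediction
$$
\gamma^2=\tfrac12\big(\sqrt{1+b^2}-b+1\big),\qquad b=\Big(\frac{cD}{1-c}+\frac{\sqrt2c_\vartheta D}{\sqrt N}\Big)^{-1}. \tag{2}
$$
It corresponds to the rate $c_\vartheta\sqrt{2/N}\,(1-\gamma^2)$ per generation. The derivation presupposes a steady state, neglects fluctuations, and truncates several expansions.

Rigorous analyses of such strategies use a normalized Markov chain [AH16], and so does this paper. Without cumulation, [TAH23] proves that a rate exists but leaves its sign open. Also without cumulation, [Gis26] proves that the rate is positive on quadratics for a small learning rate of the mean and large damping. Linear convergence of CMA-ES on ellipsoids is treated in [Gis24]. To my knowledge, none of these works evaluates the rate.

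In Sec. 2, the distribution of one step is described. In Sec. 3, the rate is determined (Theorem 1) and evaluated for the three variants (Corollary 1). Sec. 4 summarizes the results and their limits.

## 2 Selection on the Sphere for Large Populations

With $x=\sqrt\mu\,y/\sigma$, the update (1) becomes the Markov chain
$$
s'=\alpha s+\beta w,\qquad x'=e^{\eta(s')}(x+w), \tag{3}
$$
in which the law of $w$ depends only on $x$. Let $q_\vartheta$ be the $\vartheta$-quantile of $\chi^2_N$, and define
$$
v=\Pr\{\chi^2_{N+2}\le q_\vartheta\}/\vartheta,\qquad \kappa=1-v. \tag{4}
$$

Fix $\vartheta_0\in(0,1/2]$. A configuration $(N,\mu,\lambda,c,D)$ is called *admissible* if
$$N\ge2,\qquad\vartheta_0\le\vartheta\le1-\vartheta_0,\qquad 0<c\le1,\qquad cD\ge1.$$

**Conventions.** Lemmas 1–3 and the proof of Theorem 1 concern a sequence of admissible configurations with $\mu/\sqrt N\to\infty$. Subsequences are taken freely, and estimates are asserted for all sufficiently late members. Constants $C$ may depend on the sequence and on a moment order $j$, but not on the member or the state. The $L^j$ norm is $\|\cdot\|_j$, and $\hat x=x/|x|$ (any unit vector if $x=0$).

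**Lemma 1.** *Given $x$, one has $w=-kx+\bar w$ with $\bar w=\zeta\hat x+\omega n$. Here $k=k(x)$ is a number, $\mathrm E\zeta=0$, $\omega\ge0$, and $n$ is uniform on the unit sphere of $\hat x^\perp$ and independent of $(\zeta,\omega)$. Moreover:*

1. *$\mathrm E\omega^2=(N-1)(1-k)$, $\|\zeta\|_j\le C$, and $\|\omega^2-N\|_j\le C\sqrt N$.*
2. *$k\asymp(N+|x|^2/\mu)^{-1/2}$ and $k\le1-1/C$. If $|x|^2/(\mu N)\to0$, then $k/\kappa\to1$. Also $\kappa\asymp N^{-1/2}$, and $\kappa\sim c_\vartheta\sqrt{2/N}$ if $N\to\infty$.*
3. *If $N$ is fixed and $x$ and $\vartheta$ converge, then $w$ converges in law to $\mathcal N(-\kappa x,vI)$, evaluated at the limits.*

*Proof.* The decomposition follows from invariance under orthogonal maps fixing $\hat x$.

Put $u=x/\sqrt\mu$. Let $F_N$ and $f_N$ be the distribution function and density of the noncentral $\chi^2_N$ law with parameter $|u|^2$. Its Poisson mixture representation gives the classical identities $F_N-F_{N+2}=2f_{N+2}$ and
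$$
\mathrm E\big[u+z;\,|u+z|^2\le q\big]=uF_{N+2}(q),\qquad \mathrm E\big[z_\perp^2;\,|u+z|^2\le q\big]=F_{N+2}(q), \tag{5}
$$
where $z_\perp$ is a coordinate orthogonal to $u$.

Let $q$ be the $(\mu+1)$-st smallest value of $|u+z_l|^2$. Then $\tau=F_N(q)$ has the law $\mathrm{Beta}(\mu+1,\lambda-\mu)$. Given $\tau$, the selected vectors, in random order, are independent Gaussians conditioned on a ball. With $\mathcal I(t)=t-F_{N+2}(F_N^{-1}(t))$, (5) yields
$$
\mathrm E[w\mid\tau]=-\frac{\mathcal I(\tau)}\tau x,\qquad \mathrm E[\omega^2\mid\tau]=(N-1)\Big(1-\frac{\mathcal I(\tau)}\tau\Big). \tag{6}
$$
Thus $k=\mathrm E[\mathcal I(\tau)/\tau]$, and the formula for $\mathrm E\omega^2$ follows.

Differentiating (5) shows that $f_{N+2}(q)/f_N(q)$ equals $\sqrt q/|u|$ times the mean cosine of a von Mises–Fisher law with concentration $\sqrt q|u|$. For $u=0$ it equals $q/N$. In both cases it increases with $q$. Hence $\mathcal I$ is concave, with $\mathcal I(0)=\mathcal I(1)=0$, and so $|\mathcal I(t)-\mathcal I(\vartheta)|\le\mathcal I(\vartheta)|t-\vartheta|/\vartheta_0$. Writing $k_u=\mathcal I(\vartheta)/\vartheta$, one gets
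$$
\|\mathcal I(\tau)/\tau-k_u\|_j\le Ck_u/\sqrt\mu. \tag{7}
$$

The characteristic function of $f_{N+2}$ has modulus $(1+4t^2)^{-(N+2)/4}e^{-2|u|^2t^2/(1+4t^2)}$. With $\varsigma^2=2(N+2)+4|u|^2$, this is at most $e^{-\varsigma^2t^2/10}$ for $|t|\le1$, and its integral over $|t|>1$ is exponentially small in $\varsigma^2$. Fourier inversion therefore gives the local central limit theorem, and
$$
k_u=\frac{2f_{N+2}(F_N^{-1}(\vartheta))}\vartheta\sim\frac{c_\vartheta}{\sqrt{N/2+|u|^2}}\qquad\text{as }N+|u|^2\to\infty .
$$
For bounded $N+|u|^2$, one uses that $k_u\in(0,1)$ is continuous in $(u,\vartheta)$. Since $k_0=\kappa$, claim 2 follows from (7).

A standard Gaussian conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian [Caf00]. Hence, given $\tau$, the 1-Lipschitz functions $w\cdot\hat x$ and $\omega$ of the selected vectors have bounded central moments. Together with (6), (7), and $k_u|u|\le C$, this proves claim 1. Claim 3 is the central limit theorem given $\tau$, since $\tau-\vartheta\to0$ in probability and $u\to0$. ∎

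The following notation is used throughout:
$$\xi=\kappa|x|^2/N,\qquad \delta=N/|x|^2=\kappa/\xi,\qquad M=k|x|.$$
Note that $\kappa\mu\to\infty$. Lemma 1 gives
$$
\frac{\kappa}{C\sqrt{1+\xi}}\le k\le C\kappa,\qquad M^2\ge\frac{\kappa N\min(\xi,\kappa\mu)}C. \tag{8}
$$
It also gives $\|\bar w\|_j\le C\sqrt N$, and $\|a\cdot\bar w\|_j\le C|a|$ for a fixed vector $a$. Since $|\hat x'-\hat x|\le2|\bar w|/((1-k)|x|)$, one has
$$
\|\hat x'-\hat x\|_j\le C\sqrt\delta. \tag{9}
$$

## 3 Analysis of the CSA

The rate equation and the theorem are stated in Sec. 3.1. In Sec. 3.2, a steady state is shown to exist, with moment bounds that are uniform in the parameters. In Sec. 3.3, a limiting differential equation is analyzed. The proof is completed in Sec. 3.4, and the standard variants are evaluated in Sec. 3.5.

### 3.1 Rate Equation and Main Result

Lemma 1 suggests a linear model. In (3), let $w=-\kappa x+\sqrt v\,\mathcal N(0,I)$ and replace $e^{\eta(s')}$ by a constant $a=e^\varrho<1/v$. The stationary moments $X=\mathrm Ex_i^2$, $\Pi=\mathrm Ex_is_i$, and $S=\mathrm Es_i^2$ satisfy
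$$
X=a^2(v^2X+v),\qquad \Pi=av\big(\alpha\Pi+\beta(1-\kappa X)\big),\qquad S=\alpha^2S-2\alpha\beta\kappa\Pi+\beta^2(\kappa^2X+v).
$$
Solving gives $S=1-T_0(\varrho)$, where
$$
T_0(\varrho)=(1-v)\,\frac{1-ve^{2\varrho}}{1-v^2e^{2\varrho}}\cdot\frac{1+(1-c)ve^{\varrho}}{1-(1-c)ve^{\varrho}}. \tag{10}
$$
The $\sigma$-update reproduces the rate $\varrho$ if $D\varrho=1-\sqrt S$. Accordingly, $\rho_0$ is defined by
$$
\boxed{\,D\rho_0\,(2-D\rho_0)=T_0(\rho_0),\qquad 0<\rho_0<\min\big(1/D,\ \tfrac12\ln(1/v)\big).} \tag{11}
$$
This root exists and is unique. The left side increases from $0$ to $1$ on $[0,1/D]$. The right side starts at $T_0(0)\in(0,1)$ and vanishes at $\frac12\ln(1/v)$. It is nonincreasing in between, since $(\ln T_0)'\le\frac{2av}{1-av}-\frac{2a^2v}{1-a^2v}\le0$.

**Theorem 1.** *For every $\varepsilon>0$ there is $K=K(\varepsilon,\vartheta_0)$ such that every admissible configuration with $\mu\ge K\sqrt N$ has the following properties.*

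*(a) The chain (3) has a unique invariant law $\pi$. There is a constant $\rho$ such that, from every initial state with $\sigma^{(0)}>0$, almost surely*
$$\lim_{g\to\infty}\tfrac1g\ln R^{(g)}=\lim_{g\to\infty}\tfrac1g\ln\sigma^{(g)}=-\rho.$$

*(b) If $\max(N,D)\ge K$, then $|\rho/\rho_0-1|\le\varepsilon$.*

*(c) If $N\ge K$, then with $\pi$-probability at least $1-\varepsilon$, the ratio $\sigma^*/\sigma^*_{\varphi_0}$ lies within $\varepsilon$ of $\gamma_0=\sqrt{1-\rho_0/\kappa}$.*

*Furthermore, for any fixed admissible $N,\vartheta,c,D$, the rate $\rho$ converges as $\mu\to\infty$. Its limit is the stationary mean of $\eta(s)$ for the chain (3) with $w=-\kappa x+\sqrt v\,\mathcal N(0,I)$.*

Arguing by contradiction, it suffices to prove the assertions along a subsequence of any sequence as in Sec. 2. In particular, one may assume that either $c/\kappa\to0$ or $c\ge\kappa/C$.

### 3.2 Existence of the Steady State

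Selection contracts $x$, while a decreasing $\sigma$ expands it. The next lemma shows that, up to a bounded correction, the expansion is at most of order $\delta$. The correction is an instance of the perturbed Lyapunov function method [Kus84].

In this section, expectations are conditional on the current state. Write $\Delta Z=Z'-Z$, $\eta'=\eta(s')$, and $\Lambda_q[Z]=q^{-1}\ln\mathrm Ee^{qZ}$.

**Lemma 2.** *For each $q\ge1$ there is a function $\Psi(x,s)$ with $|\Psi|\le C$ and $\Lambda_q[\eta'+\Delta\Psi]\le C\delta$ whenever $\delta\le1$.*

*Proof.* For $Z\le C$ one has
$$
\Lambda_q[Z]\le\mathrm EZ+C\,\mathrm EZ^2,\qquad \Lambda_q[Z]\le C\,\mathrm EZ_+. \tag{12}
$$
Also $\eta\le(1-|s|/\sqrt N)/D$ and $\beta^2D\ge cD\ge1$.

Let $\hat\eta=\max(\eta,-L/D)$, with a constant $L$ chosen below. It suffices to find a bounded $\Psi_0$ with
$$
\Lambda_q[\Delta\Psi_0]+\hat\eta\le C\delta, \tag{13}
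$$
since $\Psi=\Psi_0-\hat\eta$ then satisfies $\eta'+\Delta\Psi\le\Delta\Psi_0+\hat\eta$.

**Case 1: $c/\kappa\to0$.** Let $F(s)=s/\sqrt{N+|s|^2}$ and $\Psi_0=\hat x\cdot F(s)/(cD)$. The Jacobian $\nabla F$ is symmetric, with eigenvalues between $N(N+|s|^2)^{-3/2}$ and $(N+|s|^2)^{-1/2}$. The second derivative has norm at most $C/N$.

Put $\bar s=\mathrm Es'=\alpha s-\beta M\hat x$ and $Z=\hat x'\cdot F(s')-\hat x\cdot F(\bar s)$. By symmetry, $\mathrm E\hat x'=(1-\frac12\mathrm E|\hat x'-\hat x|^2)\hat x$. Moreover, $\mathrm E|s'-\bar s|^2\le CcN$. Taylor's formula and (9) give $|\mathrm EZ|+\mathrm EZ^2\le C(c+\delta)$.

The deterministic part satisfies
$$
\hat x\cdot\big(F(\bar s)-F(s)\big)\le2c-\mathcal J,\qquad \mathcal J=\int_0^{\beta M}\hat x^{\mathsf T}\nabla F(\alpha s-t\hat x)\,\hat x\,dt\ge0 .
$$
Hence $\Lambda_q[\Delta\Psi_0]\le C\delta+(C_1-\mathcal J/c)/D$ for a constant $C_1$. Choose $L=C_1$.

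If $\eta\le-L/D$, then (13) follows at once. If $\xi\le1$, it follows from $1/D\le c\le\kappa\le\delta$. Otherwise $|s|\le(1+L)\sqrt N$ and $\xi>1$, so (8) gives
$$\mathcal J\ge\min(1,\beta M/\sqrt N)/C\ge\sqrt{c\kappa}/C.$$
Thus $\mathcal J/c\to\infty$, and (13) holds again.

**Case 2: $c\ge\kappa/C$.** The path is split into its radial and lateral parts, $A=s\cdot\hat x$ and $B=(|s|^2-A^2)/N$. Let $\psi$ be the angle between $x$ and $x+w$, and put
$$Y=s\cdot n,\qquad U=\sin^2\psi/\delta,\qquad J=\beta-\alpha A/|x|.$$
The unit vector $n\cos\psi-\hat x\sin\psi$ is orthogonal to $x+w$, so its scalar product with $w$ is $|x|\sin\psi$. This gives the exact recursion
$$
B'=\alpha^2\Big(B-\frac{Y^2}N\Big)+\Big(\frac{\alpha Y\cos\psi}{\sqrt N}+J\sqrt U\Big)^2. \tag{14}
$$
The variable $Y$ is symmetric and independent of $\psi$, with $\mathrm EY^2\le2B$ and $\mathrm EY^4\le CB^2$.

Let $\phi(B)=\frac12(\frac32-B)_+^2$ and $\Psi_1=\phi(B)/(\beta^2D)$. Then
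$$
\phi(\alpha^2B+\beta^2)-\phi(B)\le-\beta^2(1-\sqrt B). \tag{15}
$$
Indeed, for $B\le3/2$ and $t=1-B$, the left side is at most $-\beta^2(t+t^2)/2$, and $1-\sqrt B\le(t+t^2)/2$. For $B>3/2$, the left side is at most $\beta^2/8\le\beta^2(\sqrt B-1)$.

By (14), $B'\ge\alpha^2B(1-\Upsilon)$, where $\Upsilon\in[0,1]$ has mean at most $2/N$. Hence $\phi(B')-\phi(B)\le\frac94(\beta^2+\Upsilon)$. Since $N\beta^2\ge1/C$, (12) gives
$$
\Lambda_{2q}[\Delta\Psi_1]\le C_1/D. \tag{16}
$$
The next step is to show that, for a constant $C_2\ge C_1$,
$$
\Lambda_{2q}[\Delta\Psi_1]+\eta\le C\delta+\frac{C_2-|A|/2}{ND}. \tag{17}
$$
For $|s|\ge L_0\sqrt N$ with $L_0=2(C_1+1)$, this follows from (16). So let $|s|\le L_0\sqrt N$, in which case $J^2\le C(\beta^2+\delta)$.

Write $U=W/Q$ with $W=\omega^2/N$ and $Q=|x+w|^2/|x|^2$. Lemma 1 gives
$$
\mathrm EW\ge1-k-\tfrac1N,\quad \mathrm EQ\le1-k+C\delta,\quad \|W-1\|_4\le CN^{-1/2},\quad \|Q-1\|_4\le C(N^{-1/2}+\delta),
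$$
and (9) gives $\|U\|_4\le C$. From $U\ge W(2-Q)$ and $U-1=(W-1)+U(1-Q)$, one obtains
$$\mathrm EU\ge1-C(1/N+\delta),\qquad \mathrm E(U-1)^2\le C(1/N+\delta).$$
By (14), $B'=\alpha^2B+J^2+Z$ with
$$Z=J^2(U-1)-\alpha^2Y^2\delta U/N+2\alpha JY\cos\psi\,\sqrt{U/N}.$$
Therefore both $-\mathrm EZ$ and $\mathrm EZ^2$ are at most $C(\beta^2/N+\delta)$.

The derivative of $\phi$ is 1-Lipschitz and lies in $[-3/2,0]$. Also $J^2\ge\beta^2-2\beta|A|\sqrt{\delta/N}$. With (12) and (15), one gets
$$
\Lambda_{2q}[\Delta\Psi_1]\le-\frac{1-\sqrt B}D+\frac{3|A|\sqrt{\delta/N}}{\beta D}+\frac C{ND}+C\delta .
$$
The second term is at most $A^2/(4L_0ND)+9L_0\delta$. Furthermore, $D\eta\le1-\sqrt B-A^2/(2L_0N)$. Adding these bounds proves (17).

It remains to remove the term $C_2/(ND)$. Set
$$L=3C_2,\qquad \mathcal G=\{|A|<6C_2,\ \eta>-L/D\},\qquad \Psi_2=\frac{2C_2}{ND}\mathbf 1_{\mathcal G},\qquad \Psi_0=\Psi_1+\Psi_2 .$$
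By Cauchy–Schwarz, $\Lambda_q[\Delta\Psi_0]\le\Lambda_{2q}[\Delta\Psi_1]+\Lambda_{2q}[\Delta\Psi_2]$.

Outside $\mathcal G$, (16) and (17) give $\Lambda_{2q}[\Delta\Psi_1]+\hat\eta\le C\delta-2C_2/(ND)$, which proves (13).

On $\mathcal G$ one has $\Delta\Psi_2\le0$. If $\xi$ is at most a constant $K_0$, then $1/(ND)\le C\kappa\le CK_0\delta$, and (17) proves (13). For $\xi>K_0$, use
$$A'=\alpha(A\cos\psi+Y\sin\psi)+\beta\big((\zeta-M)\cos\psi+\omega\sin\psi\big).$$
Since $A$ and $B$ are bounded on $\mathcal G$, (8) and (9) give, once $\kappa\mu\ge K_0$,
$$
\mathrm E\Big|\frac{A'}{\beta M}+1\Big|\le C\Big(\frac1{\beta M}+\frac\delta k\Big)\le\frac C{\sqrt{K_0}},\qquad \beta M\ge\frac{\sqrt{K_0}}C,
$$
with $C$ independent of $K_0$. For large $K_0$, (12) then yields
$$\Lambda_{2q}[\Delta\Psi_2]\le-\frac{2C_2}{ND}\big(1-C\Pr\{|A'|<6C_2\}\big)\le-\frac{C_2}{ND}.$$
Together with (17), this proves (13). ∎

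**Lemma 3.** *Theorem 1(a) holds with $\rho=\mathrm E_\pi\eta(s)$. Moreover, $\mathrm E_\pi\xi^j\le C$ for every $j\ge1$.*

*Proof.* **Drift.** For an integer $j\ge2$, take $\Psi$ from Lemma 2 with $q=4j$, and let $V=\xi^je^{2j\Psi}$. For $\delta\le1$, Taylor expansion about $\mathrm E(x+w)=(1-k)x$ gives
$$\mathrm E(|x+w|/|x|)^{4j}\le1-k+C\delta.$$
Cauchy–Schwarz and Lemma 2 then give $\mathrm EV'\le V(1-k/2+C\delta)$. For $\delta>1$, one has $\mathrm EV'\le C\kappa^j$. By (8), in both cases
$$
\mathrm EV'-V\le\kappa\,(C-\xi^{j-1}). \tag{18}
$$

**Irreducibility.** Fix the configuration. In random order, the selected vectors have the standard Gaussian density multiplied by $\binom\lambda\mu\big(1-F_N(\max_m|u+z_m|^2)\big)^{\lambda-\mu}$. This factor is positive, bounded, and continuous. Hence the density of $w$ is bounded above. By Fatou's lemma, it is also bounded away from zero on compact sets of $(x,w)$.

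Use the coordinates $(\ell,s)$ with $\ell=\beta x-\alpha s$. Then
$$\ell'=e^{\eta(s')}(\ell+s')-\alpha s'.$$
Choose $s_*$ with $a=e^{\eta(s_*)}<1$. For $s'=s_*$, the map $\ell\mapsto\ell'$ is a contraction, whose fixed point satisfies $\ell_*+s_*=cs_*/(1-a)$. At $(\ell_*,s_*)$, the matrix $\partial\ell'/\partial s'$ has the eigenvalues
$$a-\alpha\qquad\text{and}\qquad a-\alpha-\frac{ca|s_*|}{(1-a)DE_\chi}.$$
Both are nonzero if $|s_*|$ is large.

From any compact set, a fixed number of steps with $s'$ near $s_*$ brings $\ell$ near $\ell_*$, with probability bounded below. By the inverse function theorem, after one further such step the law of $\ell$ dominates a multiple of Lebesgue measure on a fixed ball. After another step, the law of $(\ell,s)$ dominates a multiple of one fixed nonzero measure. Thus the chain is irreducible, and compact sets are small.

**Conclusion.** Since $|w|\le\sum_l|z_l|$, the moments of $w$ are bounded uniformly in $x$. With $j=2$, the function $V+|s|$ therefore has drift bounded above, and at most $-1$ outside a compact set. Foster's criterion gives positive Harris recurrence [MT09, Thm. 11.3.4]. The law of large numbers then holds from every initial state for $\pi$-integrable functions [MT09, Thm. 17.0.1]. The drift bound (18) gives $\mathrm E_\pi\xi^{j-1}\le C$ [MT09, Thm. 14.3.7].

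All moments of $s$ are finite under $\pi$, and $w$ has a bounded density. So $\eta(s)$ and $\ln|x|$ are $\pi$-integrable. Hence $g^{-1}\ln\sigma^{(g)}\to-\mathrm E_\pi\eta$ and $g^{-1}\ln|x^{(g)}|\to0$ almost surely. ∎

### 3.3 Limit Dynamics of the CSA

For $c\asymp\kappa\to0$, which includes variant (A), the path and the distance evolve on the same time scale. The limit will be the system
$$
\dot\xi=1-2(1-r)\xi,\qquad \dot p=1-\xi-(1+\nu-r)p,\qquad \dot S=2\nu(1-2p-S), \tag{19}
$$
where $r=h\theta$, $\theta=1-\sqrt S$, $\nu>0$, and $0\le h\le\nu$. To identify the rate, oscillating solutions must be excluded.

**Lemma 4.** *Let a solution of (19) on $\mathbb R$ satisfy $\xi,S\ge0$, $2\nu p^2\le\xi S$, and $\liminf_{t\to-\infty}(\xi+S)<\infty$. Then $\theta$ is constant and $\xi=1/(2(1-r))$. The constant is the unique $\theta\in[0,1]$ with $r=h\theta\le1/2$ and*
$$
\theta(2-\theta)=\frac{1-2r}{(1-r)(1+\nu-r)}. \tag{20}
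$$

*Proof.* Upper and lower bars denote suprema and infima over all times.

**Step 1: $\bar r\le1$.** Let $\Sigma$ be the positive semidefinite matrix with diagonal $(\xi,S)$ and off-diagonal entry $\sqrt{2\nu}\,p$. Then
$$\dot\Sigma=\mathcal A\Sigma+\Sigma\mathcal A^{\mathsf T}+\mathbf b\mathbf b^{\mathsf T},\qquad \mathcal A=\begin{pmatrix}r-1&0\\-\sqrt{2\nu}&-\nu\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}1\\\sqrt{2\nu}\end{pmatrix}.$$
Put $G(u,t)=\exp\int_{-u}^{-t}(r-1)$. Variation of constants, with the semidefinite initial term dropped, gives
$$
S(0)\ge2\nu\int_0^\infty\mathcal K(u)^2du,\qquad \mathcal K(u)=e^{-\nu u}-\int_0^ue^{-\nu t}G(u,t)\,dt. \tag{21}
$$
The time origin is arbitrary. Since $G(u,t)\le e^{(\bar r-1)(u-t)}$ and $\bar r\le\nu$, one has $\mathcal K\ge1/2$ on a fixed interval. Hence $\bar\theta<1$ and $\bar r<\nu$. By Cauchy–Schwarz,
$$\sqrt{S(0)}\ge2\nu\int_0^\infty e^{-\nu u}\mathcal K(u)\,du\ge1-\frac1{1+\nu-\bar r}.$$
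So $\bar r(1+\nu-\bar r)\le\nu$, that is, $(1-\bar r)(\nu-\bar r)\ge0$. This proves $\bar r\le1$.

**Step 2: $\xi(0)\ge1$ implies $r(0)\le1/2$.** Only $\nu>1/2$ needs consideration. By Step 1, $G(u,0)\le G(u,t)\le1$. Thus $\nu\mathcal K=Z-\Gamma$, where $Z=(1+\nu)e^{-\nu u}$ and $G(u,0)\le\Gamma(u)\le1$. For all $u_0>0$,
$$\xi(0)=G(u_0,0)^2\xi(-u_0)+\int_0^{u_0}G(u,0)^2du.$$
The function $G(\cdot,0)$ is nonincreasing and square integrable, so it tends to zero. The hypothesis at $-\infty$ now gives $\int\Gamma^2du\ge\xi(0)\ge1$.

For $m\in(0,1]$, write
$$(Z-\Gamma)^2=Z^2+(1-m)\Gamma^2-(2Z\Gamma-m\Gamma^2).$$
The last bracket is at most $2Z-m$ if $Z\ge m$, and at most $Z^2/m$ otherwise. Integrating in (21) with $\nu\,du=-dZ/Z$ yields
$$
\nu^2S(0)-(\nu-\tfrac12)^2\ge(1-2m)\nu+3m-\tfrac{13}4+2m\ln\frac{1+\nu}m .
$$
The right side is concave in $\nu$, and it is positive for the following choices of $m$.

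- On $[\frac12,\frac32]$, take $m=1$. The endpoint values are $2\ln\frac32-\frac34>0$ and $2\ln\frac52-\frac74>0$.
- On $[\frac32,2]$, take $m=\frac34$. The endpoint values are $\frac32\ln\frac{10}3-\frac74>0$ and $\frac32\ln4-2>0$.
- For $\nu\ge2$, take $m=\frac12$. The value is at least $\ln6-\frac74>0$.

Hence $\theta(0)\le1/(2\nu)$ and $r(0)\le1/2$.

**Step 3: comparison.** The following fact is used repeatedly. If $\dot f\le-f/C$ wherever $f>0$, and $\liminf_{t\to-\infty}f<\infty$, then $f\le0$. Otherwise $f$ would grow exponentially backward in time.

By Step 2, this applies to $\xi-1$. It then applies to $-p$, and then to $S-1$. So $\xi\le1$, $p\ge0$, and $\theta\ge0$. Also $\underline r<1$, since otherwise $\dot\xi\equiv1$. In the same way one obtains, in turn,
$$\underline\xi\ge\frac1{2(1-\underline r)},\qquad \bar p\le\frac{1-\underline\xi}{1+\nu-\bar r},\qquad 1-S\le2\bar p.$$
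These combine to
$$
\bar\theta(2-\bar\theta)(1+\nu-\bar r)\le2-\frac1{1-\underline r}\le1. \tag{22}
$$
Since $\nu-\bar r\ge h(1-\bar\theta)$, (22) implies $\bar r\le(1-\bar\theta)(1-\bar r)$. In particular, $\bar r\le1/2$. The opposite three comparisons now give
$$
\underline\theta(2-\underline\theta)(1+\nu-\underline r)\ge2-\frac1{1-\bar r}. \tag{23}
$$

**Step 4: $\bar\theta=\underline\theta$.** Define
$$
H(\theta)=\frac{2-\theta(2-\theta)(1+\nu-h\theta)}{1-h\theta},\qquad H_0(\theta)=2+\frac{h\theta^2}{1-h\theta}-\theta(2-\theta).
$$
The difference $H_0-H=(\nu-h)\theta(2-\theta)/(1-h\theta)$ is nonnegative and nondecreasing on $[0,\bar\theta]$. With $\Omega=1/((1-\bar r)(1-\underline r))$, (22) and (23) read $H(\underline\theta)\le\Omega\le H(\bar\theta)$. The bound $\bar r/(1-\bar r)\le1-\bar\theta$ gives $\Omega\le H_0(\bar\theta)\le2-\bar\theta$. Therefore
$$
0\le H_0(\bar\theta)-H_0(\underline\theta)=(\bar\theta-\underline\theta)(\Omega-3+\bar\theta+\underline\theta)\le-(\bar\theta-\underline\theta)(1-\underline\theta).
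$$
So $\theta$ is constant. The comparisons of Step 3 give the value of $\xi$, and (22) and (23) give (20). Uniqueness holds because the right side of (20) decreases in $r\in[0,1/2]$. ∎

### 3.4 Evaluation of the Steady State

The proof of Theorem 1 is now completed using the two-sided stationary chain. For random variables, $O(\cdot)$ and $o(\cdot)$ are meant in every $L^j$. By Hölder's inequality, they multiply as usual.

Lemmas 1 and 3 give $\xi=O(1)$ and $k=\kappa(1+o(1))$, because $|x|^2/(\mu N)=\xi/(\kappa\mu)$. Put $S=|s|^2/N$. In $s^{(0)}=\beta\sum_{i\ge0}\alpha^iw^{(-i)}$, apply Burkholder's inequality to the terms $\bar w$ and the triangle inequality to the terms $kx$. This gives
$$
\sqrt S=O\big(1+\sqrt{\kappa/c}\big). \tag{24}
$$

If $N\to\infty$, then $x\cdot w/N=-\xi+o(1)$ and $|w|^2/N=1+O(\kappa)$. If in addition $\eta=O(\kappa)$, then (3) yields
$$
\xi'-\xi=\kappa(1-2\xi)+2\eta'\xi+o(\kappa). \tag{25}
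$$
For any constant $\xi_*$, stationarity of $(\xi-\xi_*)^2$ then gives
$$
\mathrm E\big[(\xi-\xi_*)(1-2\xi+2\xi\eta'/\kappa)\big]\to0. \tag{26}
$$

For $N\to\infty$, one may assume $\rho_0/\kappa\to r_0\in[0,1/2]$. Then (11) becomes
$$
D\rho_0(2-D\rho_0)=\Big(\frac{1-2r_0}{2(1-r_0)}+o(1)\Big)\frac{\kappa(2-c)}{c+\kappa(1-r_0)}. \tag{27}
$$
Since $(\sigma^*/\sigma^*_{\varphi_0})^2\sim1/(2\xi)$, claim (c) amounts to $\xi\to1/(2(1-r_0))$ in probability.

Along a subsequence, one of the following four cases occurs.

**(i) $c/\kappa\to0$.** Put $\tilde x^{(g)}=x^{(g-1)}+w^{(g)}=O(\sqrt{N/\kappa})$. Then
$$w^{(g)}=\tilde x^{(g)}-\tilde x^{(g-1)}-\big(e^{\eta(s^{(g-1)})}-1\big)\tilde x^{(g-1)},$$
and $|e^\eta-1|\le C(1+\sqrt S)/D$. Summation by parts in the series for $s^{(0)}$, with $cD\ge1$, gives
$$\|\sqrt S\|_j\le C\sqrt{c/\kappa}\,\big(1+\|\sqrt S\|_{2j}\big).$$
Starting from (24), two applications give $S=o(1)$. Hence $D\rho\to1$. Since $\rho_0\le1/D=o(\kappa)$, (10) gives $T_0(\rho_0)\to1$, so $D\rho_0\to1$ as well. If $N\to\infty$, then $r_0=0$ and $\eta=o(\kappa)$, and (26) gives $\xi\to1/2$.

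**(ii) $N$ is fixed and $c$ has a positive limit.** Let $\vartheta$ and $1/D$ converge too. By Lemma 3 and (24), the laws $\pi$ are tight and $|s|$ is uniformly integrable. By claim 3 of Lemma 1, every limit law is invariant for (3) with $w=-\kappa x+\sqrt v\,\mathcal N(0,I)$.

For fixed $D$, this chain is irreducible by the argument in Lemma 3. Its invariant law is therefore unique, which proves the last statement of the theorem.

For $D\to\infty$, it is the stable linear model of Sec. 3.1 with $\varrho=0$, under which $s\sim\mathcal N(0,(1-T_0(0))I)$. Hence $D\rho$ tends to $1-\sqrt{1-T_0(0)}>0$, evaluated at the limiting parameters. By (11), so does $D\rho_0$.

For the last two cases, $N\to\infty$ and $c\ge\kappa/C$, so $S=O(1)$. Put $P=x\cdot s/(\beta N)$ and $T=1-S$. Expanding the products in (3) and using Lemma 1, one gets
$$
P'=e^{\eta'}\big[\alpha(1-k)P+1-\xi+o(1)\big], \tag{28}
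$$
$$
T'=\alpha^2T+\beta^2\big[2\alpha kP+\kappa(1-\xi)+o(\kappa)\big]+\mathcal M', \tag{29}
$$
where $\mathcal M'=O(\beta\kappa)$ is a martingale difference. Here $s\cdot\bar w/(\beta N)=O((cN)^{-1/2})=o(1)$ was used in (28), and $\mathrm E[|w|^2\mid x]/N=1-\kappa(1-\xi)+o(\kappa)$ in (29).

Cauchy–Schwarz gives $P=O((\kappa c)^{-1/2})$. Since $E_\chi/\sqrt N=1+O(1/N)$, one also has
$$
D\eta=1-\sqrt{1-T}+O(\kappa^2). \tag{30}
$$

**(iii) $N\to\infty$ and $\epsilon:=\kappa/c\to0$.** Iterating (29) and using Burkholder's inequality gives
$$\|T\|_j\le C\kappa(1+\|P\|_j).$$
Thus $T=O(\sqrt\epsilon)$, and $\eta=O(\sqrt{\kappa c})$ by (30). Now (28) gives $P'=\alpha P+O(1)$, so $P=O(1/c)$ by stationarity. Repeating the argument gives $T=O(\epsilon)$ and $\eta=O(\kappa)$. In particular, (25) holds, $\xi'-\xi=O(\kappa)$, and $P'=\alpha P+1-\xi+o(1)$.

It follows that $Z=cP+\xi-1$ satisfies $Z'=\alpha Z+o(c)$. Hence $Z=o(1)$, and (29) becomes
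$$T'=\alpha^2T+\beta^2\epsilon\big[(2-c)(1-\xi)+o(1)\big]+\mathcal M'.$$
Multiply by a fixed polynomial $f(\xi)$ and take expectations. By stationarity, $\mathrm E[f(\xi)T]=\mathrm E[f(\xi)T']+O(\kappa\epsilon)$. By (30), $D\eta=T/2+o(\epsilon)$. Therefore
$$
\mathrm E[f(\xi)\eta']=\tilde b\kappa\big(\mathrm E[f(\xi)(1-\xi)]+o(1)\big),\qquad \tilde b=\frac{1-c/2}{cD}. \tag{31}
$$
Let $\tilde b\to b_*\in[0,1]$. Let $\xi_*\in[1/2,1/\sqrt2]$ be the positive root of
$$1-2\xi+2b_*\xi(1-\xi)=-(\xi-\xi_*)(2b_*\xi+1/\xi_*).$$
Then (26) and (31) give $\mathrm E(\xi-\xi_*)^2\to0$. Taking $f=1$ gives $\rho\sim\tilde b\kappa(1-\xi_*)$.

On the other hand, (27) gives $\rho_0=\tilde b\kappa(1-\xi_0+o(1))$ with $\xi_0=1/(2(1-r_0))$. So $r_0=b_*(1-\xi_0)$, which forces $\xi_0=\xi_*$. Both (b) and (c) follow.

**(iv) $N\to\infty$ and $c/\kappa\to\nu\in(0,\infty)$.** Let $1/(\kappa D)\to h$. Then $h\le\nu$, since $cD\ge1$. Put $p=\kappa P=O(1)$, and note that $\eta=O(\kappa)$.

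By (25) and (28)–(30), the increments of $(\xi,p,S)$ equal $\kappa$ times the vector field (19), up to $o(\kappa)$. Interpolate linearly, with time step $\kappa$. The increments are $O(\kappa)$, so the processes are tight by Kolmogorov's criterion. Each limit is a stationary process whose paths solve (19) and satisfy $2\nu p^2\le\xi S$. By Fatou's lemma, almost every path satisfies the hypothesis of Lemma 4 at $-\infty$.

Hence $D\eta\to\theta$ and $\xi\to1/(2(1-h\theta))$ in probability, where $\theta>0$ solves (20). Uniform integrability gives $D\rho\to\theta$. By (27), every limit point of $D\rho_0$ solves (20) too. Hence $D\rho_0\to\theta$ and $r_0=h\theta$. This completes the proof of Theorem 1. ∎

### 3.5 Scaling of the Standard Variants

All three variants satisfy $cD\ge1$, so Theorem 1 applies to them.

**Corollary 1.** *Let $\vartheta\in(0,1)$ be fixed and $\mu/\sqrt N\to\infty$.*

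1. *For (A) and $N\to\infty$, one has $\sqrt N\rho\to\theta$ and $\gamma_0^2\to1-\theta/a$. Here $a=\sqrt2c_\vartheta$, and $\theta\in(0,\min(1,a/2))$ solves*
$$\theta(2-\theta)(a-\theta)(1+a-\theta)=a(a-2\theta).$$
2. *For (B) and $N\to\infty$, one has $N\rho\to1$.*
3. *For (C) and $\mu/N\to\infty$, with $N$ fixed or growing,*
$$\rho\sim\frac12\sqrt{\frac{N+1}\mu}\,\Big(1-\sqrt{\frac{2v}{1+v}}\Big).$$
4. *For (C) and $N\to\infty$, one has $\rho\sim c_\vartheta\sqrt{2/N}\,(1-\gamma^2)$, where $\gamma$ is given by (2) with $b$ replaced by $\tilde b=(1-c/2)/(cD)$.*

*Proof.* Claim 1 is case (iv) with $\nu=h=1/a$, and claim 2 is case (i). Claim 4 is case (iii), since $\gamma^2=1/(2\xi)$ turns the equation $1-2\xi+2\tilde b\xi(1-\xi)=0$ into the first formula of (2).

In claim 3, $c\to1$ and $D\sim2\sqrt{\mu/(N+1)}\to\infty$. Hence $\rho_0\le T_0(0)/D=o(\kappa)$ and $T_0(\rho_0)\sim(1-v)/(1+v)$. Inserting this into $D\rho_0=1-\sqrt{1-T_0(\rho_0)}$ gives the claim. ∎

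For $\vartheta=1/2$, the limits compare with the prediction of [OB24a] as follows.

| Variant and limit | Prediction (2) | Theorem 1 |
|---|---|---|
| (A), $N\to\infty$: $\gamma$ | $0.904$ | $0.884$ |
| (A), $N\to\infty$: rate | $0.206/\sqrt N$ | $0.246/\sqrt N$ |
| (B), $N\to\infty$: rate | $1/(2N)$ | $1/N$ |
| (C), $\mu=2N\to\infty$: $\gamma$ | $0.968$ | $0.940$ |
| (C), $N=2$, $\mu\to\infty$: rate | order $\mu^{-3/2}$ | $0.273/\sqrt\mu$ |

The differences persist in the limit. For (A) and (B), the product $D\rho$ is of order one, so its square in (11) cannot be dropped. For (C), the value of $b$ in (2) vanishes at $c=1$. However, $T_0(0)=(1-v)/(1+v)>0$ there: even single steps are shorter than under random selection.

The measurements reported in [OB24a] for $N=\mu=100$ give an informal check. The measured normalized progress is about $2.3$ for (A) and $0.7$ for (B). Equation (11) gives $N\rho_0\approx2.5$ and $0.71$, while (2) gives $2.0$ and $0.44$.

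## 4 Conclusion

The steady state of the CSA-ES on the sphere was proved to exist once $\mu$ exceeds a constant multiple of $\sqrt N$. If the dimensionality or the damping is large, the ES converges linearly from every initial state, at the rate given asymptotically by (11). The result confirms the finding of [OB24a] that variant (A) keeps $\gamma$ asymptotically constant, and it corrects the predicted rates of all three variants.

The threshold $K$ is obtained by compactness and is not explicit. If both $N$ and $D$ are small, the large-population limit of $\rho$ is identified, but its sign is not determined. Mutative self-adaptation, also studied in [OB24a], was not treated.
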